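\documentclass[11pt,letterpaper]{article}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{Policy Optimization for MDPs with Arbitrarily Many Constraints:\\ The Optimal Dimension-Free Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PMD-PD algorithm of Liu, Zhou, Kalathil, Kumar and Tian solves a constrained Markov decision process (CMDP) at an $\Oc(\log(T)/T)$ rate that is independent of the number of states but linear in the number of constraints. Constraints imposed state by state therefore bring the dimension back. We determine the best rate that is independent of both numbers. When the costs are known, the Slater margin is constant, and the dynamics are accessed through $T$ policy evaluations, this rate is $\Theta\big(\log|\Ac|/((1-\gamma)^2T)\big)$, where $\Ac$ is the action set and $\gamma\ge1/2$ is the discount factor. The upper bound is attained by a single-loop natural policy gradient method whose multiplier step is weighted by the current visitation distribution. The lower bound holds for all deterministic algorithms, and also for all randomized algorithms if the evaluations may have arbitrarily small errors. We extend the method to zero constraint violation and, at the price of a factor $\log\log T$, to problems without Slater's condition.
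\end{abstract}

\section{Introduction}
A main attraction of the natural policy gradient (NPG) method is that its convergence rate does not depend on the size of the state space \cite{agarwal}. This property carries over to constrained Markov decision processes (CMDPs) \cite{altman}, for which the first global rates were $\Oc(1/\sqrt T)$ \cite{ding,crpo}. Liu et al.\ \cite{pmdpd} obtained a faster rate with the policy mirror descent-primal dual (PMD-PD) algorithm. With $m$ constraints, their bound on the optimality gap is of order $m\log|\Ac|\log(T)/((1-\gamma)^5T)$.

The factor $m$ is harmless for a few budget constraints, but many requirements are not of that kind. Capping the visitation frequency of every state \cite{qin} takes $m=|\Sc|$ constraints. Keeping the state distribution close to a reference in total variation takes $m=2^{|\Sc|}$ constraints, so that even a factor $\log m$ would be as large as the state space. Yet the analysis in \cite{pmdpd} bounds the $\ell_1$ movement of the visitation distribution, and this controls every bounded cost at once. The factor $m$ enters only when that bound is passed to the multipliers. This suggests the following question:

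\textbf{How fast can a policy gradient-based algorithm solve a CMDP if its rate may depend neither on the number of states nor on the number of constraints?}

\paragraph{Our contribution:} We determine this rate up to a universal constant, jointly in $T$, $\gamma$ and $|\Ac|$ (Table~\ref{tab}). The upper bound (Theorem~\ref{thm:upper} and Corollary~\ref{cor:cmdp}) comes from an algorithm that we call policy mirror descent with a weighted dual (PMD-WD). It measures a change of multipliers by the mean square change of the Lagrangian cost under the current policy, which removes the factor $m$. It also replaces the inner loop of PMD-PD by one NPG step whose error is subtracted from the next cost, which removes the factor $\log T$. The horizon factor drops from $(1-\gamma)^{-5}$ to $(1-\gamma)^{-2}$. The guarantee covers every convex objective that is Lipschitz in the $\ell_1$ norm of the visitation distribution. The lower bound (Theorem~\ref{thm:lower}) holds for every $T\ge1$, $|\Ac|\ge2$ and $\gamma\ge1/2$, and it remains valid if an unconstrained MDP can be solved exactly for the price of one evaluation.

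We count policy evaluations. The dual step of PMD-WD is a convex quadratic program that does not involve the dynamics, and its arithmetic cost does depend on the constraints.

\begin{table}[t]
\centering\small
\caption{Optimality gap and constraint violation after $T$ exact policy evaluations. The Slater margin $\xi(1-\gamma)$ is treated as a constant, and the first row shows only the dependence on $T$.}
\label{tab}
\begin{tabular}{ll}
\toprule
Algorithm & Rate\\
\midrule
NPG-PD \cite{ding}, CRPO \cite{crpo} & $\Oc(1/\sqrt T)$\\
PMD-PD \cite{pmdpd} & $\Oc\big(m\log|\Ac|\log(T)/((1-\gamma)^5T)\big)$\\
\midrule
\textbf{PMD-WD} & $\Oc\big(\log|\Ac|/((1-\gamma)^2T)\big)$\\
\textbf{PMD-WD without Slater's condition} & $\Oc\big(\log|\Ac|\log\log(T)/((1-\gamma)^2T)\big)$\\
\textbf{Lower bound}, for $T\ge\log|\Ac|/(1-\gamma)$ & $\Omega\big(\log|\Ac|/((1-\gamma)^2T)\big)$\\
\bottomrule
\end{tabular}
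\end{table}

\subsection{Related Work}
\paragraph{Policy optimization with constraints:} The closest work is \cite{pmdpd}, from which we take the use of the visitation-weighted KL divergence as a Bregman divergence. Zhou et al.\ \cite{arnpg} extended its two-loop scheme to other criteria, including a max-min criterion for which entropic multipliers cost a factor $\log m$. Cutting planes give linear convergence under coverage, with polynomial dependence on $m$ \cite{gladin}. Lu et al.\ \cite{lu} study truncated inner loops for last-iterate guarantees. They need between $\tilde\Oc(\epsilon^{-2})$ and $\tilde\Oc(\epsilon^{-3.5})$ evaluations, and their smoothness constant is linear in $m$. For Lipschitz convex objectives \cite{zahavy} and infinitely many constraints \cite{zhang}, the available rates are of order $1/\sqrt T$. Grontas et al.\ \cite{grontas} treat general convex constraints by Euclidean operator splitting. We know of no earlier rate faster than $1/\sqrt T$ that is free of both $|\Sc|$ and $m$.

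\paragraph{Saddle-point methods:} Weighting a quadratic dual regularizer by the primal iterate is the idea behind Sherman's area convexity \cite{sherman} for games between a box and a simplex. Jambulapati and Tian \cite{jt} removed the logarithmic overhead of its inner loop. Our dual step applies this regularizer to the Lagrangian cost function, which ranges over an arbitrary convex set. Our policy step rests on a horizon-free form of the local quadratic convergence of soft policy iteration; see \cite{cen,liuwei} for earlier forms.

\paragraph{Oracle complexity:} Deterministic algorithms for matrix games need $\tilde\Theta(\epsilon^{-2/3})$ matrix-vector products \cite{ks,kos}. That upper bound hides powers of $\log m$, and our lower bound shows that its exponent is out of reach for CMDPs with unrestricted $m$. A lower bound of order $\log(1/\epsilon)/\epsilon$ is known for multiplicative approximation of packing and covering programs \cite{dk}. Our proof uses a resisting oracle \cite{ny}, which here must produce a transition kernel over a fixed action set.

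\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$, $(a)_+=\max\{a,0\}$, and $D(\cdot\|\cdot)$ for the KL divergence. Products and inequalities of functions are pointwise. A function on $\Sc$ is also viewed as a function on $\Sc\times\Ac$.

\section{Preliminaries}
\subsection{Problem Formulation}
A CMDP consists of finite sets $\Sc$ and $\Ac$ with $|\Ac|\ge2$, a kernel $P$, an initial distribution $\rho$, a discount factor $\gamma\in[0,1)$, and costs $c_0,\dots,c_m:\Sc\times\Ac\to[-1,1]$. For a policy $\pi$ and any cost $c$, let $V^\pi_c(s)$ and $Q^\pi_c(s,a)$ be the expectation of $\sum_{t\ge0}\gamma^tc(s_t,a_t)$ from $s$ and from $(s,a)$. The visitation distribution is $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ with $s_0\sim\rho$, so that $V_c^\pi(\rho)=\ip{d^\pi}{c}/(1-\gamma)$. The visitation distributions form a convex set, and each of them, say $d$, is realized by the stationary policy $\pi(a|s)\propto d(s,a)$ \cite{altman}. For policies, $D(\pi\|\pi')$ is the function $s\mapsto D(\pi(\cdot|s)\|\pi'(\cdot|s))$, and $D_d(\pi\|\pi')=\ip{d}{D(\pi\|\pi')}$.

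The problem is to minimize $V^\pi_{c_0}(\rho)$ subject to $V^\pi_{c_i}(\rho)\le0$ for $i\in[m]$. We assume that it is feasible, denote an optimal policy by $\pi^*$, and put
\[
\Gap(\pi)=V^\pi_{c_0}(\rho)-V^{\pi^*}_{c_0}(\rho),\qquad \Vio(\pi)=\max_{i\in[m]}\big(V^\pi_{c_i}(\rho)\big)_+ .
\]

\begin{assumption}[Slater's condition]\label{asm}
For a known $\xi>0$, some policy has $V^\pi_{c_i}(\rho)\le-\xi$ for all $i\in[m]$. We write $\bar\xi=\xi(1-\gamma)\in(0,1]$.
\end{assumption}

By linear programming duality there is $\lambda^*\ge0$ with $\Gap(\pi)+\sum_i\lambda_i^*V^\pi_{c_i}(\rho)\ge0$ for all $\pi$. Inserting the Slater policy gives $\|\lambda^*\|_1\le2/\bar\xi$. Hence
\begin{equation}\label{eq:dual}
\Gap(\pi)\ge-(2/\bar\xi)\,\Vio(\pi)\qquad\text{for all }\pi .
\end{equation}

\subsection{Policy Evaluations and the PMD-PD Algorithm}
An algorithm knows all the data except $P$. A \emph{policy evaluation} is a query of one of two kinds:
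\begin{enumerate}
\item[(i)] given a stationary policy $\pi$ and any cost $c$, return the table $Q^\pi_c$;
\item[(ii)] given a stationary policy $\pi$, return the table $d^\pi$.
\end{enumerate}
Each kind solves one linear system, with matrix $I-\gamma P_\pi$ or its transpose.

PMD-PD makes $\Theta(\log(T)/(1-\gamma))$ queries of the first kind in each inner loop. One query of the second kind supplies its $m$ constraint values. Its dual rule, which comes from \cite{yu}, can be written for the multiplier $\tilde\lambda_k$ used in the inner loop as
\[
\tilde\lambda_{k+1,i}=\Big(\tilde\lambda_{k,i}+\frac{\eta'}{1-\gamma}\ip{2d^{\pi_{k+1}}-d^{\pi_k}}{c_i}\Big)_+ .
\]
This is a Euclidean step with the extrapolation of \cite{cp}. Its analysis adds up the squared changes of all $m$ constraint values, and the policy must be regularized in proportion to $m$ to absorb them.

\section{Policy Mirror Descent with a Weighted Dual (PMD-WD) and Main Results}
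We describe the algorithm for the more general problem
\begin{equation}\label{eq:F}
\min_\pi F(d^\pi),\qquad F(d)=\max_{y\in Y}\big\{\ip{d}{y}-\psi(y)\big\},
\end{equation}
where $\psi$ is a closed proper convex function with domain $Y\subseteq[-1,1]^{\Sc\times\Ac}$. By conjugate duality, these $F$ are exactly the convex functions that are $1$-Lipschitz in the $\ell_1$ norm. For a CMDP and a radius $R\ge1$, we take $\psi=0$ on
\begin{equation}\label{eq:YR}
Y_R=\Big\{\frac{c_0+\sum_i\lambda_ic_i}{1+R}:\ \lambda\ge0,\ \|\lambda\|_1\le R\Big\}.
\end{equation}
Thus the dual variable is the normalized Lagrangian cost itself. We abbreviate $d_k=d^{\pi_k}$.

\paragraph{Dual update.} The next cost is any
\begin{equation}\label{eq:ystep}
y_{k+1}\in\arg\max_{y\in Y}\Big\{\ip{2d_{k+1}-d_k}{y}+\ip{d_k}{y_ky}-\tfrac12\ip{d_{k+1}}{y^2}-\psi(y)\Big\}.
\end{equation}
If $d_{k+1}=d_k$, the two middle terms equal $-\frac12\ip{d_k}{(y-y_k)^2}$ up to a constant. On $Y_R$, the step is a quadratic program in $\lambda$ whose coefficients are the values of the costs $c_i$ and $c_ic_j$ under the last two policies. It has a closed form for the total excess $F(d)=\sum_{s,a}(d(s,a)-b(s,a))_+$ over caps $b$. There, at every reachable pair, $y_{k+1}$ is $(2d_{k+1}-d_k+d_ky_k-b)/d_{k+1}$ clipped to $[0,1]$. For $F(d)=\|d-b\|_1$ one clips to $[-1,1]$.

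\paragraph{Policy update.} The policy takes one NPG step:
\begin{equation}\label{eq:pistep}
\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(-\eta\,Q^{\pi_k}_{\tilde c_k}(s,a)\big),\qquad
\tilde c_k=\ell_k-\frac{r_k}{\eta},\qquad r_{k+1}=D(\pi_k\|\pi_{k+1}),
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell_k=y_k+\tfrac12\big(y_k^2-y_{k-1}^2\big).
\end{equation}
The quadratic term in \eqref{eq:ell} compensates for the moving weights in \eqref{eq:ystep}. The term $r_k$ replaces the inner loop. Indeed, one NPG step for $\tilde c_k$ is an exact mirror descent step on visitation distributions for the perturbed cost $\tilde c_k+r_{k+1}/\eta$; see \eqref{eq:push}. Subtracting the previous perturbation makes these errors telescope.

\begin{algorithm}[t]
\caption{\textbf{Policy Mirror Descent with a Weighted Dual (PMD-WD)}}\label{alg}
\textbf{Input:} $\psi$ with domain $Y$, and $K\ge1$\;
\textbf{Initialization:} $\eta=(1-\gamma)/50$, $\pi_0$ uniform, $r_0=0$, any $y_{-1}=y_0\in Y$; evaluate $d_0$\;
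\For{$k=0,1,\dots,K-1$}{
\textit{[Policy update]} Evaluate $Q^{\pi_k}_{\tilde c_k}$ and compute $\pi_{k+1}$ and $r_{k+1}$ by \eqref{eq:pistep}--\eqref{eq:ell}\;
\textit{[Dual update]} Evaluate $d_{k+1}$ and compute $y_{k+1}$ by \eqref{eq:ystep}\;
}
\textbf{Output:} the stationary policy $\bar\pi$ with $d^{\bar\pi}=\frac1K\sum_{k=1}^Kd_k$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} makes $T=2K+1$ policy evaluations, and its output satisfies
\[
F(d^{\bar\pi})-\min_\pi F(d^\pi)\le\frac{61\log|\Ac|}{(1-\gamma)K}.
\]
\end{theorem}

\begin{corollary}\label{cor:cmdp}
Let $\epsilon_K=61\log|\Ac|/((1-\gamma)^2K)$. For every feasible CMDP, Algorithm~\ref{alg} on $Y_R$ gives
\begin{equation}\label{eq:pen}
\Gap(\bar\pi)+R\,\Vio(\bar\pi)\le(1+R)\,\epsilon_K .
\end{equation}
Under Assumption~\ref{asm}, the choice $R=1+4/\bar\xi$ gives $\Gap(\bar\pi)\le6\epsilon_K/\bar\xi$ and $\Vio(\bar\pi)\le2\epsilon_K$.
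\end{corollary}

\noindent\textit{Outline of proof idea:} The proof is in Appendix~\ref{app:upper}. The policy step has bounded regret, less a multiple of the squared Hellinger distances between consecutive $d_k$. The dual step loses only a universal multiple of the same distances, whatever the set $Y$ is. To allow a step size of order $1-\gamma$, we show that the whole discounted value of the perturbation $r_k$ stays below a universal constant.

\section{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Fix $|\Ac|\ge2$, $\gamma\in[1/2,1)$ and $T\ge1$. For every deterministic algorithm that makes at most $T$ policy evaluations, there is a CMDP satisfying Assumption~\ref{asm} with $\bar\xi=1/16$ on which the output $\hat\pi$ has
\begin{equation}\label{eq:lower}
\max\{\Gap(\hat\pi),\Vio(\hat\pi)\}\ge\frac{1}{1400}\min\Big\{\frac1{1-\gamma},\ \frac{\log|\Ac|}{(1-\gamma)^2T}\Big\}.
\end{equation}
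The output may be a mixture or a history-dependent policy.
\end{theorem}

Every policy has gap and violation at most $2/(1-\gamma)$. Together with Corollary~\ref{cor:cmdp}, this shows that the minimum in \eqref{eq:lower} is the deterministic minimax error on this class, up to a universal factor.

\medskip
\noindent\textit{Outline of proof idea:} The proof is in Appendix~\ref{app:lower}. The agent spends about $1/(1-\gamma)$ steps choosing one of $N\approx|\Ac|^{1/(1-\gamma)}$ arms, which sends it to an absorbing state. Arms and absorbing states have hidden levels, distributed geometrically with parameter $p$. An arm of level below $4T$ causes an error of order $p/(1-\gamma)$. Since the geometric law is memoryless, an adversary can answer each evaluation exactly while revealing only two more levels. Arms of level at least $4T$ are available as long as $(1-p)^{4T}\ge1/N$, which allows $p$ of order $\log(N)/T$.

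\section{Extensions}
\subsection{Zero Constraint Violation and Problems without Slater's Condition}
Tightening the constraints, as in \cite{pmdpd}, makes the output exactly feasible. In the other direction, Assumption~\ref{asm} can be dropped.

\begin{theorem}\label{thm:ext}
\textup{(a)} Under Assumption~\ref{asm}, if $\epsilon_K\le\xi/8$, then $2K+1$ evaluations suffice to find a stationary policy with $\Vio=0$ and $\Gap\le32\epsilon_K/\bar\xi$.

\textup{(b)} For every feasible CMDP and $K\ge2$, at most $(2K+1)\big(2+\lceil\log_2\lceil\log_2K\rceil\rceil\big)$ evaluations suffice to find a stationary policy with $\Gap\le2\epsilon_K$ and $\Vio\le4\epsilon_K$.
\end{theorem}

\noindent\textit{Outline of proof idea:} For (b), we bisect over $\log R$, a device used for step sizes in \cite{carmon}, and mix the outputs for two adjacent radii. See Appendix~\ref{app:ext}.

\subsection{Inexact Evaluations and Randomized Algorithms}
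An oracle has \emph{tolerance} $\zeta$ if it returns $\hat Q$ with $\|\hat Q-Q_c^\pi\|_\infty\le\zeta\|c\|_\infty$, or $\hat d\ge0$ with $\|\hat d-d^\pi\|_1\le\zeta$.

\begin{theorem}\label{thm:inexact}
\textup{(a)} If Algorithm~\ref{alg} is run with tolerance $\zeta\le(1-\gamma)/8$, the uniform mixture of $\pi_1,\dots,\pi_K$ satisfies the bound of Theorem~\ref{thm:upper} with the additional term $18\zeta/(1-\gamma)$.

\textup{(b)} Fix $|\Ac|,\gamma,T$ as in Theorem~\ref{thm:lower}, and any $\zeta>0$. For every randomized algorithm that makes at most $T$ evaluations, there are a CMDP with $\bar\xi=1/16$ and an oracle with tolerance $\zeta$ for which \eqref{eq:lower} holds with probability at least $0.9$.
\end{theorem}

\noindent\textit{Outline of proof idea:} An inexact $Q$-function is the exact one of a nearby cost, which gives (a). For (b), the hidden levels are drawn independently, and the oracle suppresses their small sampling fluctuations. See Appendix~\ref{app:ext}.

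\section{Conclusion}
A $1/T$ rate for CMDPs is possible with no dependence on the number of states or constraints, and in that generality $\log|\Ac|/((1-\gamma)^2T)$ is the exact order. Our lower bounds leave open the case of randomized algorithms with perfectly exact evaluations. We also do not know whether the factor $\log\log T$ is needed without Slater's condition.

\appendix
\section{Supporting Results}
For distributions $d,d'$, let $h(d,d')=\|\sqrt d-\sqrt{d'}\|_2$. This is a metric, and $h(d,d')^2\le D(d'\|d)$. Since $d'-d=2\sqrt d(\sqrt{d'}-\sqrt d)+(\sqrt{d'}-\sqrt d)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
|\ip{d'-d}{f}|\le2h(d,d')\ip{d}{f^2}^{1/2}+h(d,d')^2\|f\|_\infty\qquad\text{for all }f.
\end{equation}
The next lemma is known (see \cite{moulin}), and we include its short proof.

\begin{lemma}\label{lem:occ}
If $\pi$ has full support, then $D(d^{\pi'}\|d^\pi)\le D_{d^{\pi'}}(\pi'\|\pi)/(1-\gamma)$ for every stationary $\pi'$.
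\end{lemma}
\begin{proof}
The left side is finite, because $\pi$ reaches every pair that $\pi'$ reaches. By the chain rule it equals $D_{d^{\pi'}}(\pi'\|\pi)$ plus the divergence of the state marginals. These marginals are $(1-\gamma)\rho+\gamma P^\top d^{\pi'}$ and $(1-\gamma)\rho+\gamma P^\top d^{\pi}$. By joint convexity and data processing, their divergence is at most $\gamma D(d^{\pi'}\|d^\pi)$. Rearranging proves the claim.
\end{proof}

The following is a discounted, variational form of Khas'minskii's lemma \cite{khas}. Its constants do not involve $\gamma$.

\begin{lemma}[Change of policy]\label{lem:change}
Let $\pi$ have full support, $f\ge0$, $Q^\pi_f\le b$ and $0<\theta<1/b$. For every stationary $\pi'$,
\[
V^{\pi'}_f\le\frac{V_f^\pi}{1-\theta b}+\frac1\theta V^{\pi'}_{D(\pi'\|\pi)} .
\]
\end{lemma}
\begin{proof}
Let $\beta=\theta/(1-\theta b)$, so that $\beta/(1+\beta b)=\theta$, and let $U=\log(1+\beta V^\pi_f)$. Apply Jensen's inequality with mass $1-\gamma$ at the value $0$, and then the tangent bound for the logarithm:
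\[
\gamma PU\le\log(1+\beta\gamma PV_f^\pi)=\log(1+\beta Q^\pi_f-\beta f)\le\log(1+\beta Q_f^\pi)-\theta f .
\]
At each state, the Gibbs variational inequality gives
\[
\Eb_{a\sim\pi'}\log(1+\beta Q^\pi_f)\le\log\Eb_{a\sim\pi}(1+\beta Q^\pi_f)+D(\pi'\|\pi)=U+D(\pi'\|\pi).
\]
Hence $\Eb_{a\sim\pi'}[\theta f-D(\pi'\|\pi)+\gamma PU]\le U$. Iterating this inequality yields $\theta V^{\pi'}_f-V^{\pi'}_{D(\pi'\|\pi)}\le U\le\beta V_f^\pi$.
\end{proof}

\section{Analysis of the PMD-WD Algorithm (Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:cmdp})}\label{app:upper}
Write $h_k=h(d_k,d_{k+1})$ and $\delta_k=D_{d_{k+1}}(\pi_{k+1}\|\pi_k)$. All the policies $\pi_k$ have full support, so Lemma~\ref{lem:occ} gives $h_k^2\le\delta_k/(1-\gamma)$.

\paragraph{Policy update analysis.} This part holds for arbitrary costs $\ell_k$.

\begin{lemma}\label{lem:primal}
Run \eqref{eq:pistep} from the uniform policy with $r_0=0$, $\eta=(1-\gamma)/50$, and any $\ell_0,\dots,\ell_n$ with $\|\ell_k\|_\infty\le2$. Then $0\le r_k\le1/100$ for $k\le n+1$, and for every stationary $\pi$,
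\[
\sum_{k=0}^n\ip{d_{k+1}-d^\pi}{\ell_k}\le\frac{50\log|\Ac|+1/2}{1-\gamma}-25\sum_{k=0}^nh_k^2 .
\]
\end{lemma}
\begin{proof}
Let $f_k=r_k+\eta(2-\ell_k)$, so that $r_k\le f_k\le r_k+4\eta$. Since $f_k$ and $-\eta\tilde c_k$ differ by a constant, $\pi_{k+1}\propto\pi_k\exp(Q^{\pi_k}_{f_k})$. Averaging the log-ratio over $\pi_k$ identifies the normalizing term:
\[
\log(\pi_{k+1}/\pi_k)=Q^{\pi_k}_{f_k}-V^{\pi_k}_{f_k}-r_{k+1}.
\]
The performance difference lemma \cite{agarwal} says that the cost $Q^{\pi_k}_{f_k}-V^{\pi_k}_{f_k}$ has value $V^\pi_{f_k}-V^{\pi_k}_{f_k}$ under $\pi$. Therefore
\begin{equation}\label{eq:id}
V^\pi_{\log(\pi_{k+1}/\pi_k)}=V^\pi_{f_k}-V^{\pi_k}_{f_k}-V^\pi_{r_{k+1}}\qquad\text{for all }\pi .
\end{equation}

\emph{Step 1: the perturbations stay small.} We show by induction that $V^{\pi_k}_{r_k}\le1/100$. This holds for $k=0$. If it holds for $k$, then $r_k\le1/100$ and $Q^{\pi_k}_{r_k}\le1/50$, because $r_k$ is a nonnegative function of the state. Since $4\eta/(1-\gamma)=8/100$, we get $V^{\pi_k}_{f_k}\le9/100$ and $0\le Q^{\pi_k}_{f_k}\le1/10$. Take $\pi=\pi_{k+1}$ in \eqref{eq:id}, and apply Lemma~\ref{lem:change} with $\theta=1$ and $b=1/10$:
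\[
V^{\pi_{k+1}}_{r_{k+1}}=V^{\pi_{k+1}}_{f_k}-V^{\pi_{k+1}}_{D(\pi_{k+1}\|\pi_k)}-V^{\pi_k}_{f_k}\le\tfrac19V^{\pi_k}_{f_k}\le\tfrac1{100}.
\]

\emph{Step 2: shifting a perturbation by one step is cheap.} The bounds on $Q^{\pi_k}_{f_k}$ give $\pi_{k+1}/\pi_k\ge e^{-1/10}>1/2$. For $t\ge1/2$ we have $t-1-\log t\le2(t\log t-t+1)$, since the right side minus the left is convex there and has a double zero at $t=1$. Averaging over $\pi_k$ with $t=\pi_{k+1}/\pi_k$ gives $r_{k+1}\le2D(\pi_{k+1}\|\pi_k)$. Thus $\ip{d_k}{r_k}\le2\delta_{k-1}$. Lemma~\ref{lem:change} with $f=r_k$, $b=1/50$ and $\theta=5$, averaged over $\rho$, now gives
\begin{equation}\label{eq:shift}
\ip{d_{k+1}-d_k}{r_k}\le\tfrac19\ip{d_k}{r_k}+\tfrac15\delta_k\le\tfrac29\delta_{k-1}+\tfrac15\delta_k\qquad(1\le k\le n).
\end{equation}

\emph{Step 3: telescoping.} Subtract \eqref{eq:id} for $\pi_{k+1}$ from \eqref{eq:id} for $\pi$, average over $\rho$, and multiply by $1-\gamma$:
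\begin{equation}\label{eq:push}
\ip{d_{k+1}-d^\pi}{\eta\ell_k+r_{k+1}-r_k}=D_{d^\pi}(\pi\|\pi_k)-D_{d^\pi}(\pi\|\pi_{k+1})-\delta_k .
\end{equation}
Summing over $k$ and using $D_{d^\pi}(\pi\|\pi_0)\le\log|\Ac|$, we obtain
\[
\eta\sum_{k=0}^n\ip{d_{k+1}-d^\pi}{\ell_k}\le\log|\Ac|-\sum_{k=0}^n\delta_k+\ip{d^\pi-d_{n+1}}{r_{n+1}}+\sum_{k=1}^n\ip{d_{k+1}-d_k}{r_k}.
\]
By Step 1, \eqref{eq:shift} and $\frac29+\frac15<\frac12$, the right side is at most $\log|\Ac|+\frac1{100}-\frac12\sum_{k=0}^n\delta_k$. Divide by $\eta$ and use $\delta_k\ge(1-\gamma)h_k^2$.
\end{proof}

\paragraph{Dual update analysis.} For the analysis only, define $\pi_{K+1}$ by one more policy update. Put $\Delta_k=y_k-y_{k-1}$ and $w_k=\frac12(y_k^2-y_{k-1}^2)$. Then $\ell_k=y_k+w_k$, $w_0=0$, $|\Delta_k|\le2$ and $|w_k|\le\min\{|\Delta_k|,1/2\}$.

\begin{lemma}\label{lem:dualstep}
Fix $y\in Y$ and let $E_k=\ip{d_k}{(1-y_k)(y-y_k)}$. Then $-1\le E_k\le4$, and for $1\le k\le K$,
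\[
\ip{d_k}{y}-\psi(y)+\psi(y_k)\le E_{k-1}-E_k+\ip{d_k}{y_{k-1}}+\ip{d_{k+1}}{w_k}+15h_{k-1}^2+7h_k^2 .
\]
\end{lemma}
\begin{proof}
The bounds on $E_k$ follow from $y_k^2-1\le(1-y_k)(y-y_k)\le(1-y_k)^2$. The optimality condition for $y_k$ in \eqref{eq:ystep} is
\begin{equation}\label{eq:foc}
\ip{d_k}{(2-y_k)(y-y_k)}-\ip{d_{k-1}}{(1-y_{k-1})(y-y_k)}\le\psi(y)-\psi(y_k).
\end{equation}
The first inner product equals $\ip{d_k}{y-y_{k-1}-\Delta_k}+E_k$. The second equals $E_{k-1}-\ip{d_{k-1}}{\Delta_k-y_{k-1}\Delta_k}$. Since $y_{k-1}\Delta_k=w_k-\frac12\Delta_k^2$, inequality \eqref{eq:foc} rearranges to
\[
\ip{d_k}{y}-\psi(y)+\psi(y_k)\le E_{k-1}-E_k+\ip{d_k}{y_{k-1}}+\ip{d_{k+1}}{w_k}+X_k,
\]
where
\[
X_k=\ip{d_k-d_{k-1}}{\Delta_k}+\ip{d_{k-1}-d_{k+1}}{w_k}-\tfrac12\ip{d_{k-1}}{\Delta_k^2}.
\]
Let $a=h_{k-1}$, $b=h_k$ and $z=\ip{d_{k-1}}{\Delta_k^2}^{1/2}$. Apply \eqref{eq:hell} twice with $d=d_{k-1}$, noting that $h(d_{k-1},d_{k+1})\le a+b$, and then maximize over $z$:
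\[
X_k\le2az+2a^2+2(a+b)z+\tfrac12(a+b)^2-\tfrac12z^2\le\tfrac{21}2a^2+9ab+\tfrac52b^2\le15a^2+7b^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Fix $\pi$ and $y\in Y$. Sum Lemma~\ref{lem:dualstep} over $k\in[K]$, and apply Lemma~\ref{lem:primal} with $n=K$:
\begin{align*}
K\big(\ip{d^{\bar\pi}}{y}-\psi(y)\big)+\sum_{k=1}^K\psi(y_k)
&\le5-\ip{d_{K+1}}{y_K}+\sum_{k=0}^K\ip{d_{k+1}}{\ell_k}+22\sum_{k=0}^Kh_k^2\\
&\le6+\sum_{k=0}^K\ip{d^\pi}{\ell_k}+\frac{50\log|\Ac|+1/2}{1-\gamma}.
\end{align*}
Here $\sum_{k=0}^K\ell_k=\sum_{k=1}^Ky_k+(y_0-\frac12y_0^2)+\frac12y_K^2\le\sum_{k=1}^Ky_k+1$. Also $\ip{d^\pi}{y_k}-\psi(y_k)\le F(d^\pi)$ for each $k$. Maximizing over $y$ gives
\[
K\big(F(d^{\bar\pi})-F(d^\pi)\big)\le\frac{50\log|\Ac|+7.5}{1-\gamma}.
\]
The theorem follows because $7.5\le11\log2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:cmdp}}]
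On $Y_R$ we have $(1+R)F(d^\pi)=(1-\gamma)\big(V^\pi_{c_0}(\rho)+R\,\Vio(\pi)\big)$. Comparing $\bar\pi$ with $\pi^*$ in Theorem~\ref{thm:upper} gives \eqref{eq:pen}. For $R=1+4/\bar\xi$, this gives $\Gap(\bar\pi)\le(2+4/\bar\xi)\epsilon_K\le6\epsilon_K/\bar\xi$. With \eqref{eq:dual} it also gives $(1+2/\bar\xi)\Vio(\bar\pi)\le(2+4/\bar\xi)\epsilon_K$.
\end{proof}

\section{Analysis of the Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}
\paragraph{The known part of the instance.} Set
\[
H=\Big\lfloor\frac1{1-\gamma}\Big\rfloor+1,\quad N=|\Ac|^H-1,\quad L=4T,\quad q=N^{-1/L},\quad p=1-q,\quad\kappa=\frac{2p}3,\quad W=\frac{\gamma^H}{2(1-\gamma)}.
\]
Since $\gamma\ge1/2$, we have $H\ge3$, $N\ge7$ and $\gamma^H\ge\gamma\cdot\gamma^{1/(1-\gamma)}\ge1/8$. Hence $W\ge1/(16(1-\gamma))$. Let $M$ be a large integer, to be chosen in terms of $N$ and $T$ only.

Take $M$ complete $|\Ac|$-ary trees with nodes at depths $0,\dots,H-1$, and let $\rho$ be uniform on the roots. In a tree all costs are zero, and each action leads to the corresponding child. Each tree has $N+1$ state-action pairs at depth $H-1$. One of them leads to an absorbing state $\perp$. The others are the \emph{arms} $x=(i,b)\in[M]\times[N]$, where $i$ is the tree. An arm leads to one of the absorbing states $(o,\sigma)\in[M]\times\{\pm1\}$, and we call $o$ an \emph{outcome}. Only the probabilities $P(o,\sigma|x)$ are unknown, and from now on $P$ denotes this matrix.

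Fix an action $a^\circ$. There is one constraint for each $z\in\{\pm1\}^M$. On the absorbing states the costs are
\begin{gather*}
c_0(s,a)=\tfrac12\big(\one\{a=a^\circ\}+\kappa\one\{s=\perp\}\big),\\
c_z((o,\sigma),a)=\tfrac12\big(\sigma z_o-\one\{a=a^\circ\}\big),\qquad c_z(\perp,a)=-\tfrac12\one\{a=a^\circ\}.
\end{gather*}
Going to $\perp$ and playing $a^\circ$ gives every constraint the value $-W$. So Assumption~\ref{asm} holds with $\bar\xi=1/16$.

Under any policy, the probability $u_x$ of using arm $x$ does not depend on $P$. Neither do the values $v(o,\sigma)$ of the absorbing states. An evaluation of kind (i) can therefore be computed from one \emph{backward product} $Pv$, and an evaluation of kind (ii) from one \emph{forward product} $P^\top u$. One backward product also solves any unconstrained MDP on this kernel, with or without KL regularization. It suffices to consider algorithms that request exactly $T$ products.

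\paragraph{The hidden part.} A \emph{level} is a nonnegative integer. Let $\eb_j$ be the point mass at level $j$. Let $\tau_t(j)=pq^{j-t}\one\{j\ge t\}$, so that $\tau_t=p\eb_t+q\tau_{t+1}$. Put $g_j=\frac13(-1)^j(\eb_j-\eb_{j+1})$ for $j<L$ and $g_j=0$ for $j\ge L$, and define
\[
B(j,\cdot)=\tfrac13(\eb_j+\eb_{j+1}+\eb_{j+2}),\qquad G(j,\cdot)=g_j-qg_{j+1},\qquad\Gamma(l,\sigma|j)=\tfrac12\big(B(j,l)+\sigma G(j,l)\big).
\]
For $j\le L-2$ we have $G(j,\cdot)=\frac13(-1)^j(\eb_j-p\eb_{j+1}-q\eb_{j+2})$, and otherwise $G(j,\cdot)=g_j$. Thus $|G|\le B$, and $\Gamma$ is a Markov kernel.

Each arm $x$ gets a \emph{label} $\mu_x$ and each outcome $o$ gets a label $\nu_o$. Labels are distributions on levels. With $n_l=\sum_o\nu_o(l)>0$, the kernel is
\[
P(o,\sigma|x)=\sum_{j,l}\mu_x(j)\,\Gamma(l,\sigma|j)\,\frac{\nu_o(l)}{n_l}.
\]
The \emph{profiles} of the queries $u$ and $v$ are $\bar u=\sum_xu_x\mu_x$ and $\bar v(l,\sigma)=\sum_ov(o,\sigma)\nu_o(l)/n_l$. In these terms,
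\begin{equation}\label{eq:prod}
(P^\top u)(o,\sigma)=\sum_l\nu_o(l)\frac{(\bar u\Gamma)(l,\sigma)}{n_l},\qquad(Pv)(x)=\sum_j\mu_x(j)(\Gamma\bar v)(j).
\end{equation}

\begin{lemma}\label{lem:levels}
\textup{(a)} For $j<L$, $\sum_l(-1)^lG(j,l)\ge\kappa$. If $j\ge L$ or $l>L$, then $G(j,l)=0$.

\textup{(b)} If $\bar u$ is a linear combination of $\eb_0,\dots,\eb_{t-1},\tau_t$, then $(\bar u\Gamma)(l,\sigma)/q^l$ is constant in $l$ for $l\ge t+2$.

\textup{(c)} If $\bar v(l,\sigma)$ is constant in $l$ for $l\ge t$, then $(\Gamma\bar v)(j)$ is constant in $j$ for $j\ge t$.
\end{lemma}
\begin{proof}
(a) For $j<L$ we have $\sum_l(-1)^lg_j(l)=2/3$. So the sum in question is $\frac23(1-q)=\kappa$ for $j\le L-2$, and it is $\frac23$ for $j=L-1$. The support statement follows from the definition.

(b) Levels $j<t$ do not reach levels $l\ge t+2$. The sum $\sum_j\tau_t(j)G(j,\cdot)$ telescopes to $pg_t$, which vanishes at such $l$. Finally, $\sum_j\tau_t(j)B(j,l)=\frac p3q^{l-t}(1+q^{-1}+q^{-2})$ at such $l$.

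(c) From $j\ge t$, the kernel reaches only levels $l\ge t$. Each sign has probability $1/2$, because the rows of $G$ sum to zero.
\end{proof}

A label is \emph{at stage $t$} if it is a mixture of $\eb_0,\dots,\eb_{t-1},\tau_t$. A label at stage $L+1$ is \emph{pure} if it is one of $\eb_0,\dots,\eb_L,\tau_{L+1}$. Write $\mu(\ge t)=\sum_{j\ge t}\mu(j)$, and call an arm \emph{good} if $\mu_x(\ge L)=1$.

\begin{lemma}\label{lem:error}
Suppose that all labels are at stage $L+1$, that at most $Z$ of them are not pure, and that a fraction $\phi$ of the trees have no good arm. If $\hat\pi$ has arm probabilities $u$, then
\[
\Gap(\hat\pi)+\Vio(\hat\pi)\ge W\Big[\kappa\big(1-\bar u(\ge L)-\phi\big)-\omega\Big],\qquad\omega=\frac{2Z}{\min_{l\le L}n_l}.
\]
\end{lemma}
\begin{proof}
Consider the policy that uses a good arm when its tree has one, goes to $\perp$ otherwise, and never plays $a^\circ$ at an absorbing state. By Lemma~\ref{lem:levels}(a), it reaches $(o,1)$ and $(o,-1)$ with equal probability. It is therefore feasible, and $V^{\pi^*}_{c_0}(\rho)\le W\kappa\phi$.

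Set $z_o=(-1)^l$ if $\nu_o=\eb_l$ for some $l$, and $z_o=1$ otherwise. For $l\le L$, the average $\bar z(l)=\sum_oz_o\nu_o(l)/n_l$ is within $\omega$ of $(-1)^l$. By Lemma~\ref{lem:levels}(a) and $\sum_l|G(j,l)|\le1$,
\[
\sum_{o,\sigma}\sigma z_oP(o,\sigma|x)=\sum_{j,l}\mu_x(j)G(j,l)\bar z(l)\ge\kappa\big(1-\mu_x(\ge L)\big)-\omega .
\]
Whatever the action, $c_0+c_z$ equals $\sigma z_o/2$ at $(o,\sigma)$ and $\kappa/2$ at $\perp$. Hence $V^{\hat\pi}_{c_0}(\rho)+V^{\hat\pi}_{c_z}(\rho)\ge W[\kappa(1-\bar u(\ge L))-\omega]$. Subtracting $V^{\pi^*}_{c_0}(\rho)$ completes the proof.
\end{proof}

\paragraph{The adversary.} The labels are fixed one level at a time, by rounding to vertices as in \cite{beck}.

\begin{lemma}\label{lem:adv}
Let $Z=3T(N+1)(L+1)$. For every deterministic algorithm that requests $T$ products, there are labels at stage $L+1$ with the following properties: $n_l=Mpq^l$ for all $l$, at most $Z$ labels are not pure, $\phi\le e^{-1}+Z/M$, and the output on the resulting kernel has $\bar u(\ge L)\le N^{-1/2}$.
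\end{lemma}
\begin{proof}
Start at stage $0$ with all labels equal to $\tau_0$. To pass from stage $t$ to stage $t+1$, choose $\theta\in[0,1]$ for each label, and replace its tail $a\tau_t$ by $a(\theta\eb_t+(1-\theta)\tau_{t+1})$. The label changes by $a(\theta-p)(\eb_t-\tau_{t+1})$, so its masses below level $t$ stay fixed. We choose the numbers $\theta$ so as to preserve
\begin{itemize}
\item the sum $\sum_o\nu_o=M\tau_0$, and hence $n_l=Mpq^l$;
\item the profile of every query received so far;
\item the potential $\Psi=\sum_{i\in[M]}\prod_{b\in[N]}\big(1-\mu_{(i,b)}(\ge L)\big)$.
\end{itemize}
To do this, treat $N+1$ groups of $M$ labels in turn: the outcomes, and, for each $b$, the arms $(\cdot,b)$. For the outcomes, the requirements are one affine equation for the sum and two for each backward query. For a group of arms, they are one affine equation for each forward query and one for $\Psi$, which is affine in the variables of a single group. There will be at most $T$ backward and $T+1$ forward queries, so each group has at most $3T$ equations. Their solutions in $[0,1]^M$ form a polytope that contains $\theta\equiv p$. Choose a vertex of it. A vertex has at most $3T$ coordinates outside $\{0,1\}$. After $L+1$ stages, at most $Z$ labels have ever received such a coordinate, and all other labels are pure.

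The $k$-th query is received at stage $t=2(k-1)$. We advance two stages and answer it by \eqref{eq:prod} with the labels of stage $t+2$. At stage $t$, its profile satisfies the hypothesis of Lemma~\ref{lem:levels}(b) or (c), and this profile never changes afterwards. By that lemma, the answer depends on the labels only through the profile and their masses below level $t+2$. So it remains the exact answer at all later stages.

At stage $2T$ the algorithm outputs a policy. We record its arm probabilities $u$ as one more forward query and continue to stage $L+1$. Since the algorithm is deterministic, it has the same run on the final kernel. The profile $\bar u$ has mass at most $1$ and is proportional to $\tau_{2T}$ on levels $\ge2T$. Hence $\bar u(\ge L)\le q^{L-2T}=N^{-1/2}$.

Finally, $\Psi$ keeps its initial value $M(1-1/N)^N\le M/e$. A tree whose arms are all pure and not good contributes $1$ to $\Psi$. Thus $\phi\le e^{-1}+Z/M$.
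\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We have $1-N^{-1/2}-e^{-1}\ge1-7^{-1/2}-e^{-1}>0.254$. Both $Z/M$ and $\omega=2ZN/(Mp)$ tend to zero as $M\to\infty$. For large $M$, Lemmas~\ref{lem:error} and~\ref{lem:adv} therefore give
\begin{equation}\label{eq:final}
\max\{\Gap(\hat\pi),\Vio(\hat\pi)\}\ge\frac{W\kappa}{8}\ge\frac{p}{192(1-\gamma)}.
\end{equation}
Since $N\ge7$, we have $\log N\ge0.9\log(N+1)\ge0.9\log|\Ac|/(1-\gamma)$. Hence
\[
p=1-e^{-\log(N)/(4T)}\ge(1-e^{-1})\min\Big\{1,\frac{\log N}{4T}\Big\}\ge0.14\min\Big\{1,\frac{\log|\Ac|}{(1-\gamma)T}\Big\}.
\]
As $192/0.14<1400$, this proves \eqref{eq:lower}.
\end{proof}

\section{Analysis of the Extensions (Proof of Theorems~\ref{thm:ext} and~\ref{thm:inexact})}\label{app:ext}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ext}}]
(a) Let $\delta=4\epsilon_K\le\xi/2$, and replace each constraint cost $c_i$ by $(c_i+(1-\gamma)\delta)/2$. The new costs lie in $[-1,1]$ and satisfy Assumption~\ref{asm} with $\xi/4$. Corollary~\ref{cor:cmdp} gives $(V^{\bar\pi}_{c_i}(\rho)+\delta)/2\le2\epsilon_K$, so $\bar\pi$ is feasible for the original problem. Its gap in the new problem is at most $24\epsilon_K/\bar\xi$. Mixing $\pi^*$ with weight $\delta/\xi$ of the Slater policy gives a policy that is feasible for the new problem. So the optimal value has risen by at most $2\delta/\bar\xi=8\epsilon_K/\bar\xi$.

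(b) Let $J=\lceil\log_2K\rceil$. For $0\le j\le J$, let $\Gap_j$ and $\Vio_j$ refer to the output for $R=2^j$. The number $\Vio_j$ can be computed from that run without further evaluations. By \eqref{eq:pen},
\begin{equation}\label{eq:j}
\Gap_j\le2^j(2\epsilon_K-\Vio_j).
\end{equation}
Since $\Gap_J\ge-2/(1-\gamma)$ and $2^J\ge K$, we have $\Vio_J\le4\epsilon_K$. If also $\Vio_0\le4\epsilon_K$, return the output for $j=0$. Otherwise bisection finds, with $\lceil\log_2J\rceil$ further runs, an index $j$ with $\Vio_j>4\epsilon_K\ge\Vio_{j+1}$. No monotonicity is needed for this. By \eqref{eq:j} and $\Vio_{j+1}\ge0$,
\[
\Gap_i\le2^j(4\epsilon_K-\Vio_i)\qquad\text{for }i\in\{j,j+1\}.
\]
Mix the two visitation distributions with the weights under which $\Vio_j$ and $\Vio_{j+1}$ average to $4\epsilon_K$. The resulting policy has $\Gap\le0$ by linearity and $\Vio\le4\epsilon_K$ by convexity.
\end{proof}

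\begin{proof}[\textbf{Proof of Theorem~\ref{thm:inexact}(a)}]
By the Bellman equation, the table returned at step $k$ is exactly $Q^{\pi_k}_{\tilde c_k+\chi_k}$ for some $\chi_k$ with $\|\chi_k\|_\infty\le2\zeta\|\tilde c_k\|_\infty$. If $r_k\le1/100$, then $\|\tilde c_k\|_\infty\le2/(1-\gamma)$. In that case $\|\chi_k\|_\infty\le4\zeta/(1-\gamma)\le1/2$, and so $\|\ell_k+\chi_k\|_\infty\le2$. By induction, Lemma~\ref{lem:primal} applies to the costs $\ell_k+\chi_k$, where we take $\chi_K=0$. Passing back to $\ell_k$ adds at most $8K\zeta/(1-\gamma)$ to its bound.

Condition \eqref{eq:foc} holds for the returned vectors $\hat d_k$ and $\hat d_{k-1}$. Its two integrands are bounded by $6$ and $4$, so it holds for the true distributions with error at most $10\zeta$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:inexact}(b)}]
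Use the instance of Appendix~\ref{app:lower}. Draw an independent level $j\sim\tau_0$ for each arm and each outcome. Let its stage-$t$ label be $\eb_j$ if $j<t$ and $\tau_t$ otherwise. The true kernel uses the labels of stage $L+1$, which are all pure. (If some $n_l$ vanishes, use any kernel; this has probability $o(1)$ as $M\to\infty$.) Let $\Fc_t$ be generated by the stage-$t$ labels and the random seed of the algorithm. Given $\Fc_t$, the final labels are independent, and their means are the stage-$t$ labels.

Consider an \emph{ideal run}. Its $k$-th query is answered by \eqref{eq:prod} with two changes: the profile is computed from the labels of stage $t=2(k-1)$, and $n_l$ is replaced everywhere by $Mpq^l$. By Lemma~\ref{lem:levels}(b) and (c), this answer is $\Fc_{t+2}$-measurable whenever the query is $\Fc_t$-measurable. By induction, the $k$-th query is $\Fc_{2(k-1)}$-measurable and the output is $\Fc_{2T}$-measurable.

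We compare the ideal answers with the exact ones. Below, $o(1)$ denotes convergence to zero in probability as $M\to\infty$, uniformly over algorithms. Final labels are mixtures of $L+2$ fixed distributions, so each of the following claims concerns a bounded number of sums of conditionally independent bounded terms. Each follows from Chebyshev's inequality.
\begin{itemize}
\item We have $\sup_l|n_l/(Mpq^l)-1|=o(1)$.
\item Arm probabilities satisfy $u_x\le1/M$, and so $\sum_xu_x^2\le1/M$. If $u$ is $\Fc_t$-measurable, its final and stage-$t$ profiles therefore differ by $o(1)$ in the $\ell_1$ norm.
\item If $v$ is $\Fc_t$-measurable, then $\sum_ov(o,\sigma)\nu_o(l)/(Mpq^l)$ has the ideal profile as its conditional mean, and its conditional variance is $\Oc(\|v\|_\infty^2/M)$. With the first claim, the true and ideal profiles differ by $o(1)\|v\|_\infty$ in the supremum norm.
\end{itemize}
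By \eqref{eq:prod}, an ideal forward answer is nonnegative and has $\ell_1$ error $o(1)$. An ideal backward answer has supremum error $o(1)\|v\|_\infty$, where $\|v\|_\infty\le\|c\|_\infty/(1-\gamma)$. These errors do not grow when the tables $\hat d$ and $\hat Q$ are assembled. Let the oracle return the ideal answer when it is within tolerance $\zeta$, and the exact answer otherwise. The actual run then equals the ideal run with probability tending to one.

The second claim, applied to the output, gives $\bar u(\ge L)\le N^{-1/2}+o(1)$. Each arm is good with probability $q^L=1/N$, independently of the others, so $\phi\le e^{-1}+o(1)$. For large $M$, Lemma~\ref{lem:error} with $Z=0$ gives \eqref{eq:final} with probability at least $0.9$ over the levels and the seed. Some fixed choice of the levels then gives at least the same probability over the seed alone.
\end{proof}

\end{document}
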